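# INFINITE-HORIZON LOT SIZING IN NEAR-LINEAR TIME FOR PERIODIC PIECEWISE-LINEAR CONCAVE COSTS

Claude

*Autonomous unpublished manuscript*

In the lot size problem of Graves and Orlin (1985), demands and concave costs repeat every $n$ periods, inventory and backlogging costs grow without bound, and one seeks a schedule of minimum long-run average cost. Aggarwal and Park (1993) solved this problem in $O(p^2n^3)$ time, where $p$ may be exponential in the input size, and asked for a polynomial algorithm. We show that if the costs are nonnegative and piecewise linear, with $N$ pieces in all, and the data are integers at most $U$, then an optimal schedule can be found in $N\lg^{O(1)}(NU)$ expected time. The algorithm rests on a general result: in a graph whose arcs are the entries of integer Monge arrays, a negative cycle can be found in expected time near-linear in the number of rows and columns. We also prove two lower bounds for concave costs that can only be evaluated. The Graves-Orlin problem then requires $\Omega(p)$ evaluations. The variant in which the schedule must repeat every $n$ periods requires $\Omega(n^3)$, which answers a second question of Aggarwal and Park in this model.

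---

In the economic lot size model of Manne (1958) and Wagner and Whitin (1958), known demands must be met at minimum cost over a finite number of periods. For setup-plus-linear production costs and linear inventory costs, Federgruen and Tzur (1991), Wagelmans, van Hoesel and Kolen (1992), and Aggarwal and Park (1993) reduced the running time from quadratic to near-linear. Their algorithms depend on the horizon being finite. The dynamic program is then acyclic, and one pass through its cost array solves it.

A firm with seasonal demand has no last period. Its dynamic program has cycles, and a single lot may cover exponentially many repetitions of the data. Array searching has had much less effect in this setting, and two of the four open problems of Aggarwal and Park concern it.

This paper gives a near-linear algorithm for the infinite-horizon problem with integer data and piecewise-linear concave production, inventory and backlogging costs. The main idea is that a *nonnegative* Monge array, even one too large to read, can be replaced by a sparse graph if its entries are needed only to within a constant factor. Vertex potentials make the entries nonnegative without destroying the Monge condition, and logarithmically many coarse replacements then give an exact answer. Concave inventory costs produce arrays that are not Monge, so we develop the method for a wider class.

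Section 1 states the problems and results, and Section 2 develops the techniques. Sections 3 and 4 treat the two periodic problems. Section 5 shows that both contain cycle problems on arbitrary graphs, and Section 6 discusses related work and open questions.

## 1. DEFINITIONS AND RESULTS

### 1.1. The Periodic Model

Period $t$ has a demand $d_t\ge 0$, a production cost $c_t(\cdot)$, an inventory cost $h_t(\cdot)$ and a backlogging cost $g_t(\cdot)$. These are defined for all integers $t$ and depend only on $t \bmod n$. A *schedule* chooses production levels $x_t\ge0$ for $t\ge1$. Inventories obey $y_{t+1}=y_t+x_t-d_t$, and period $t$ costs

$$c_t(x_t)+h_t(y_t^+)+g_t\big((-y_{t+1})^+\big),$$

where $y^+=\max\{y,0\}$. We make the following assumptions throughout.

- Every cost function is nonnegative and concave on $[0,\infty)$ and vanishes at $0$. It is therefore nondecreasing. A jump at $0$, such as a setup cost, is allowed.
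- The total demand $D=d_1+\dots+d_n$ is positive.
- As in Graves and Orlin, $\hat h=h_1+\dots+h_n$ and $\hat g=g_1+\dots+g_n$ are unbounded.

Let $C=c_1(d_1)+\dots+c_n(d_n)$, and let $p$ be the least positive integer with $\hat h(pD)>C$ and $\hat g(pD)>C$.

*Graves and Orlin's problem* is to minimize the long-run average cost per period (the upper limit of the finite averages), starting from $y_1=0$. We write $\lambda^*$ for the minimum. *Erickson, Monma and Veinott's problem* leaves $y_1$ free but requires $x_t$ and $y_t$ to repeat every $n$ periods.

An instance is *explicit* if its demands are integers and each cost function is given, for $x>0$, as the minimum of a list of *pieces* $\alpha+\beta x$ with nonnegative integer coefficients. We write $N\ge 3n$ for the total number of pieces and $U$ for the largest input number. The costs are *nearly linear* if each $c_t$ has one piece and each $h_t$ and $g_t$ is linear. In the *evaluation model*, by contrast, an algorithm learns about a cost function only by asking for its value at a point.

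The notation $\tilde O$ hides a fixed power of the logarithm of the input size and of the largest input number. Our algorithms are randomized but always correct.

### 1.2. Earlier Work and New Bounds

The earlier results on these problems are the following.

1. Graves and Orlin (1985) solved their problem for arbitrary concave costs in $O(p^3n^3)$ time. They also gave polynomial algorithms for a special case with fixed-charge and linear costs. We know of no earlier subquadratic bound, even for that case.

2. Erickson, Monma and Veinott (1987) solved their problem for arbitrary concave costs in $O(n^3)$ time.

3. Aggarwal and Park (1993) improved the first bound to $O(p^2n^3)$. They improved the second to $O(n^2)$ for setup-plus-linear production costs with a common marginal cost. Their third open problem asks for a subcubic algorithm for Erickson, Monma and Veinott's problem, and their fourth asks for a polynomial algorithm for Graves and Orlin's.

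Table I lists our results. The answer to the fourth problem is yes for explicit instances and no in the evaluation model. The answer to the third is no in the evaluation model.

**Table I.** Results for the two periodic problems

| Problem and cost structure | Previous results | Results of this paper |
|---|---|---|
| Graves-Orlin, explicit | $O(p^2n^3)$ | $\tilde O(N)$ expected time (Theorem 3) |
| Graves-Orlin, evaluation model, integer values, within $1+\varepsilon$ | $O(p^2n^3)$, exact | $\tilde O(n/\varepsilon)$ expected time (Theorem 4) |
| Graves-Orlin, evaluation model, exact | $O(p^2n^3)$ | $\Omega(p)$ evaluations (Theorem 5) |
| Erickson-Monma-Veinott, evaluation model | $O(n^3)$ | $\Omega(n^3)$ evaluations (Theorem 6) |
| Both problems, nearly linear costs | Polynomial | Contain minimum mean cycle and minimum-weight triangle, respectively (Theorem 7) |

## 2. MAIN TECHNIQUES USED

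Subsection 2.1 reduces the infinite horizon to a question about cycles. Subsections 2.2 and 2.3 show how to find cycles in graphs described by arrays.

### 2.1. Blocks and Tours

Define cumulative demands for all integers $t$ by $D_0=0$ and $D_{t+1}=D_t+d_t$. For $i\le k<j$, the *block* $(i,k,j)$ meets the demands of periods $i,\dots,j-1$ by producing in period $k$. It has length $j-i$ and cost $G(i,k)+c_k(D_j-D_i)+H(k,j)$, where

$$G(i,k)=\sum_{m=i}^{k-1}g_m(D_{m+1}-D_i),\qquad H(k,j)=\sum_{m=k+1}^{j-1}h_m(D_j-D_m).$$

A *tour* is a sequence of consecutive blocks whose total length is a positive multiple of $n$. Its *rate* is its cost divided by its length. A tour yields a schedule whose average cost is its rate: produce $d_t$ in each period until the tour can begin, and then repeat it forever.

We use two classical consequences of concavity. A finite-horizon problem with zero initial and final inventory has an optimal schedule made of consecutive blocks (Zangwill 1966). Erickson, Monma and Veinott's problem has an optimal solution that is a tour of length $n$ (see Aggarwal and Park 1993, subsections 2.1 and 5.1).

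Periodicity gives $H(k+n,j+n)=H(k,j)$ and $G(i-n,k-n)=G(i,k)$. Hence, for $i\le k<j$,

$$H(k,j+n)-H(k,j)=\sum_{m=k+1}^{k+n}h_m(D_{j+n}-D_m)\ \ge\ \hat h(D_j-D_k),\tag{1}$$

$$G(i-n,k)-G(i,k)=\sum_{m=k-n}^{k-1}g_m(D_{m+1}-D_{i-n})\ \ge\ \hat g(D_k-D_i).\tag{2}$$

Call a block *short* if $k-i$ and $j-k$ are both at most $(p+1)n$. The next lemma is essentially due to Graves and Orlin.

**Lemma 1.** *Some tour of at most $n$ blocks, all short, has rate $\lambda^*$. Moreover, $\lambda^*\le C/n$.*

**Proof.** Regard the short blocks as the arcs of a finite multigraph on the residues modulo $n$, and let $\lambda$ be the least rate of a simple cycle. The one-period blocks show that $\lambda\le C/n$. It remains to prove that no schedule has average cost below $\lambda$.

Let the *excess* of a block be its cost minus $\lambda$ times its length. If $j-k>(p+1)n$, then by (1), replacing $j$ by $j-n$ lowers the cost by more than $C\ge\lambda n$, and so lowers the excess. If $k-i>(p+1)n$, then by (2), replacing $i$ by $i+n$ does the same. Thus every block has at least the excess of some short block with the same end residues. Cycles of short blocks have nonnegative excess, so the total excess of any sequence of consecutive blocks is bounded below by a constant. The same shortening shows that $G(i,k)-\lambda(k-i)$ is bounded below.

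Consider the first $T$ periods of any schedule. While $y_{T+1}>0$, we can reduce the last positive production level without raising any cost, so assume that $y_{T+1}\le0$. Append a period $T+1$ with no demand and free production, which clears the backlog. This finite problem has an optimal schedule made of ordinary blocks covering periods $1,\dots,i-1$, for some $i\le T+1$, followed by a stretch of cost $G(i,T+1)$. The first $T$ periods therefore cost at least $\lambda T$ minus a constant independent of $T$. ∎

The model without backlogging is a special case when demands are integers. A tour as in Lemma 1 has length at most $2(p+1)n^2$, so it costs at most $2(p+1)nC$. If $g_t(y)=\Gamma y$ with $\Gamma>2(p+1)nC$, it carries no backlog, and neither does an optimal tour of length $n$. (The value of $p$ does not depend on $\Gamma$ once $\Gamma>C$.)

### 2.2. Peaked Arrays

A sequence $s_1,\dots,s_q$ is *peaked* if $s_j>s_{j+1}$ implies $s_{j+1}>s_{j+2}$ for all $j\le q-2$. Such a sequence is nondecreasing up to some index and strictly decreasing afterward. The indices at which it exceeds (or reaches) a given value form an interval, which binary searches can locate.

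The pointwise minimum $s$ of peaked sequences is peaked. Indeed, suppose that $s_j>s_{j+1}$, and let $s'$ attain the minimum at $j+1$. Then $s'_j>s'_{j+1}$, so $s_{j+2}\le s'_{j+2}<s'_{j+1}=s_{j+1}$.

An array $A=\{a[k,j]\}$ is *peaked* if, for all rows $k<l$, the difference $a[k,j]-a[l,j]$ is a peaked sequence in $j$. The Monge condition says that these differences are nondecreasing, so every Monge array is peaked. Adding constants to the rows and columns of a peaked array leaves it peaked. A *probe* is the evaluation of one entry.

**Lemma 2.** *Let $A$ be a nonnegative peaked array with $S$ rows and columns in all, and let $\theta>0$. With $\tilde O(S)$ probes and time, we can build an acyclic graph of size $O(S\lg S)$, having the rows as sources and the columns as sinks, such that*

a. *if $a[k,j]\le\theta$, then there is a path from row $k$ to column $j$, and*

b. *if there is such a path, then $a[k,j]\le2\theta$.*

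**Proof.** Let $e[k,j]=\min_{l\le k}a[l,j]$. For $k\ge2$, the sequence $e[k-1,j]-a[k,j]$ is a minimum of peaked sequences, so the sets

$$J_k=\{j: a[k,j]<e[k-1,j]\},\qquad I_k=\{j: a[k,j]\le e[k-1,j]+\theta\}$$

are intervals. Let $J_1$ and $I_1$ contain all columns. Let $\kappa(j)$ be the first row $k$ with $a[k,j]\le\theta$, or $\infty$ if there is none. Our graph will have a path from $k$ to $j$ exactly when

$$j\in I_k\quad\text{and}\quad k\ge\kappa(j).\tag{3}$$

If $a[k,j]\le\theta$, then (3) holds, because $e$ is nonnegative. Conversely, suppose that (3) holds. If $k=\kappa(j)$, then $a[k,j]\le\theta$. If $k>\kappa(j)$, then $e[k-1,j]\le\theta$, and so $a[k,j]\le2\theta$.

To compute the intervals, fix a balanced binary tree on the columns. Each column lies in $O(\lg S)$ *tree intervals*, and each interval splits canonically into $O(\lg S)$ of them. Process the rows in order, appending $k$ to a list at each tree interval in the splitting of $J_k$. We have $e[k,j]=a[l,j]$ for the largest $l\le k$ with $j\in J_l$. So once row $k$ has been processed, $e[k,j]$ costs one probe and $O(\lg^2S)$ time. Binary searches then give $J_{k+1}$ and $I_{k+1}$. At the end, a binary search on the nonincreasing sequence $e[\cdot,j]$ gives $\kappa(j)$.

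For each tree interval $I$, let $k_1<\dots<k_r$ be the rows $k$ for which $I$ occurs in the splitting of $I_k$. Create a path

$$(I,k_r)\to\dots\to(I,k_1),$$

and join each row $k_a$ to $(I,k_a)$. For each $j\in I$, take the least $k_a\ge\kappa(j)$, if there is one, and join $(I,k_a)$ to column $j$. This graph realizes (3), and each row and column contributes $O(\lg S)$ arcs. ∎

### 2.3. Negative Cycles in Array Graphs

An *array graph* has a vertex set $V$ and a list of peaked integer arrays whose rows and columns are labeled by vertices. Labels may repeat. Each entry is the weight of an arc between the labels of its row and its column. Within one array, either all arcs run from row to column or all run from column to row.

The *size* $S$ of an array graph is $|V|$ plus the total number of rows and columns. Thus it may have on the order of $S^2$ arcs. Let $W\ge1$ be a given bound on their absolute weights. We need the following result on ordinary graphs.

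**Theorem 1.** (Bernstein, Nanongkai and Wulff-Nilsen 2022) *Given a directed graph with $m$ arcs, integer weights, and a source that reaches every vertex, we can find a negative cycle or all distances from the source in $\tilde O(m)$ expected time.*

For a potential $\pi$ on $V$ and an arc $e=(u,v)$ of weight $w(e)$, let $w_\pi(e)=w(e)+\pi(u)-\pi(v)$. Cycles have the same weight under $w$ and $w_\pi$.

**Lemma 3.** *Suppose that $w_\pi(e)\ge-\delta$ for every arc of an array graph, where $\delta>0$. With $\tilde O(S)$ probes and expected time, we can find either a simple negative cycle or a potential $\pi'$ with $w_{\pi'}(e)\ge-7\delta/8$ for every arc.*

**Proof.** Let $b(e)=w_\pi(e)+\delta$. The arrays of $b$-values are peaked and nonnegative. Apply Lemma 2 to each of them for each threshold $\theta=\delta/4,\delta/2,\delta,\dots$, stopping at the first threshold that is at least $|V|\delta$.

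Attach each resulting graph to $V$ as follows. Join the label of each row to that row by an arc of weight $2\theta-\delta$, and join each column to its label. All arcs other than those entering rows have weight $0$. If the array runs from column to row, reverse all the arcs of this construction. Finally, add a source with an arc of weight $0$ to every vertex. The result is a sparse graph with $\tilde O(S)$ arcs. In units of $\delta/2$, its weights are integers between $-1$ and $O(|V|)$, so Theorem 1 applies.

A path through one attached graph, from $V$ to $V$, meets one row and one column. It thus names an arc $e$ with the same ends, and Lemma 2b gives $w_\pi(e)\le2\theta-\delta$, which is the weight of the path. The attached graphs are acyclic. Hence a simple negative cycle of the sparse graph gives one of the array graph.

Otherwise we obtain distances $\phi$. We claim that every arc $e=(u,v)$ of the array graph satisfies

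$$\phi(v)-\phi(u)\le4b(e)-\delta/2.\tag{4}$$

Suppose first that $b(e)\le|V|\delta$. The least threshold $\theta\ge b(e)$ is at most $\max\{\delta/4,\,2b(e)\}$. Lemma 2a gives $\phi(v)-\phi(u)\le2\theta-\delta$, and (4) follows.

Suppose next that $b(e)>|V|\delta$. A simple path from the source to a vertex of $V$ makes at most $|V|$ passages through attached graphs, each of weight at least $-\delta/2$. So $-|V|\delta/2\le\phi\le0$ on $V$, and (4) again follows.

Now set $\pi'=\pi+\phi/4$. By (4),

$$w_{\pi'}(e)=b(e)-\delta-\frac{\phi(v)-\phi(u)}4\ge-\frac{7\delta}8.\qquad∎$$

Start with $\pi=0$ and $\delta=W$, and apply Lemma 3 until a negative cycle appears or $\delta<1/|V|$. In the second case, every simple cycle has integer weight greater than $-1$, so none is negative. There are $O(\lg(SW))$ rounds, and all numbers are dyadic rationals of $O(\lg(SW))$ bits. This proves the following theorem.

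**Theorem 2.** *Given an array graph of size $S$, made of Monge or, more generally, peaked arrays with integer entries of absolute value at most $W$, we can find a simple negative cycle or determine that none exists with $S\lg^{O(1)}(SW)$ probes and expected time.*

## 3. GRAVES AND ORLIN'S PROBLEM

Subsection 3.1 gives the exact algorithm for explicit instances. Subsection 3.2 considers the evaluation model.

### 3.1. Piecewise-Linear Costs

In an explicit instance, unboundedness forces some $h_t$ to have all its slopes at least $1$, so $\hat h(y)\ge y$. Likewise $\hat g(y)\ge y$. Hence $p\le C+1\le n(U+U^2)+1$, and all numbers below have $O(\lg(NU))$ bits.

We define a network with one vertex for each residue modulo $n$, and one vertex $v=(k,\alpha,\beta)$ for each $0\le k<n$ and each piece $\alpha+\beta x$ of $c_k$. It has infinitely many arcs, each with a cost and a length.

- For every integer $i\le k$, an arc from $i\bmod n$ to $v$ has cost $G(i,k)+\beta(D_k-D_i)$ and length $k-i$.
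- For every integer $j>k$, an arc from $v$ to $j\bmod n$ has cost $\alpha+\beta(D_j-D_k)+H(k,j)$ and length $j-k$.
- If $d_t=0$, an *idle arc* from $t\bmod n$ to $(t+1)\bmod n$ has cost $0$ and length $1$.

Every cycle gives a tour of the same length and no greater cost. Conversely, every tour gives a closed walk of the same length and cost: use the cheapest piece for a block that produces something, and idle arcs for a block that does not.

Give each arc the weight (cost) $-\ \lambda\cdot$(length). By Lemma 1, the network has a negative cycle if and only if $\lambda>\lambda^*$. To apply Theorem 2, we must describe the network by arrays and be able to probe them.

**Lemma 4.** *After $\tilde O(N)$ preprocessing time, any $G(i,k)$ or $H(k,j)$ whose indices have $O(\lg(NU))$ bits can be computed in $\tilde O(1)$ time.*

**Proof.** Extend $h_m$ by $0$ to the negative integers, and let $\sigma_{m,b}=h_m(b+1)-2h_m(b)+h_m(b-1)$. For every integer $y$,

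$$h_m(y)=\sum_{b\ge0}\sigma_{m,b}(y-b)^+.$$

The coefficient $\sigma_{m,b}$ vanishes unless $b\le1$ or $b$ is within distance $1$ of a breakpoint. So $O(N)$ of the coefficients with $0\le m<2n$ are nonzero, and we can list them by computing lower envelopes.

By periodicity, assume that $0\le k<n$. The sum defining $H(k,j)$ may be extended to all $m>k$, because the added terms vanish. Grouping terms by residue gives

$$H(k,j)=\sum_{m=k+1}^{k+n}\sum_b\sigma_{m,b}\,\Phi(D_j-D_m-b),\qquad \Phi(x)=\sum_{q\ge0}(x-qD)^+.$$

For $x<0$ we have $\Phi(x)=0$. For $x\ge0$ we have $\Phi(x)=(Q+1)(x-QD/2)$, where $Q=\lfloor x/D\rfloor$. Writing $z=D_m+b$ and $x=D_j-z$, we get

$$Q=\lfloor D_j/D\rfloor-\lfloor z/D\rfloor-\chi,$$

where $\chi=1$ if $z\bmod D>D_j\bmod D$ and $\chi=0$ otherwise. Thus, for each value of $\chi$, a term with $z\le D_j$ is a polynomial of degree at most two in $D_j$ and $\lfloor D_j/D\rfloor$, with coefficients that depend only on $(m,b)$.

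Store these coefficients at the point $(m,z,z\bmod D)$. Then $H(k,j)$ is determined by the coefficient sums over two axis-parallel boxes, one for each $\chi$. A three-dimensional range tree (Bentley 1980) supplies these sums in $O(\lg^3N)$ time after $\tilde O(N)$ preprocessing.

The same method computes $G(i,k)$. It is the sum of $\sigma'_{m,b}\Phi(D_{m+1}-b-D_i)$ over $k-n\le m<k$ and all $b$, where $\sigma'_{m,b}$ are the second differences of $g_m$. ∎

**Lemma 5.** *Given $0\le\lambda\le C/n$, we can list in $\tilde O(N)$ time peaked arrays with $\tilde O(N)$ rows and columns in all, such that*

a. *every entry is the weight of a network arc of length at most $(p+1)n$, and*

b. *every network arc can be replaced by a walk of listed arcs with the same ends and no greater weight.*

**Proof.** List each idle arc as a $1\times1$ array. For $v=(k,\alpha,\beta)$, let $w(j)$ be the weight of the outgoing arc with index $j$. By (1),

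$$w(j+n)-w(j)=\beta D-\lambda n+\sum_{m=k+1}^{k+n}h_m(D_{j+n}-D_m).$$

This difference is nondecreasing in $j$, and it is positive at $j=k+pn$. Find by binary search the least $J>k$ at which it is nonnegative. If $j<J$, then $w(j+n)<w(j)$. If $j\ge J+n$, then $w(j-n)\le w(j)$. So the window $J\le j<J+n$ contains a lightest arc from $v$ to every residue, and all its arcs satisfy (a).

Cut the window at a multiple of $n$ into at most two parts. Translate each part, together with $k$, by a multiple of $n$ so that it lies in $\{0,\dots,n-1\}$. Each part becomes a row labeled $v$, with a translated production period $k'$, an interval of columns $j>k'$, and entries

$$\alpha+\beta(D_j-D_{k'})+H(k',j)-\lambda(j-k').$$

Split each row's interval into the tree intervals of a balanced tree on $\{0,\dots,n-1\}$. Form one array for each tree interval, with its rows in nondecreasing order of $k'$. If columns $j-1$ and $j$ both belong to that interval and $d_{j-1}=0$, delete column $j$. Its arcs weigh the same as the arcs to $j-1$ followed by an idle arc. The remaining columns have strictly increasing $D_j$.

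Consider two rows of one array, with periods $k'\le k''$ and slopes $\beta'$ and $\beta''$. Up to a constant, their difference in column $j$ is

$$(\beta'-\beta'')D_j+\sum_{m=k'+1}^{k''}h_m(D_j-D_m).$$

Since $j>k''$, every argument is nonnegative, and this is a concave function of $D_j$. A concave function sampled at strictly increasing points gives a peaked sequence. So the array is peaked.

Now let $w(i)$ be the weight of the arc into $v$ with index $i$. By (2), $w(i-n)-w(i)$ is nonincreasing in $i$ and positive at $i=k-pn$. Take the greatest $I\le k$ at which it is nonnegative, and keep the window $I-n<i\le I$. Cut, translate and split as before, but put the rows in nonincreasing order of $k'$. Delete column $i$ if $i+1$ is in the same tree interval and $d_i=0$; an idle arc followed by an arc from $i+1$ replaces each of its arcs. For $k'\ge k''$, the difference of two rows is, up to a constant,

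$$(\beta''-\beta')D_i+\sum_{m=k''}^{k'-1}g_m(D_{m+1}-D_i).$$

Since $i\le k''$, this is concave in $D_i$. These arrays, whose arcs run from column to row, are therefore peaked too.

Every vertex labels $O(\lg(2n))$ rows or columns, which gives the bound on size. ∎

We now search for $\lambda^*$. Maintain an interval containing $\lambda^*$ and a tour whose rate lies in it. Initially these are $[0,C/n]$ and the tour of $n$ one-period blocks. At the midpoint $\lambda$, build the arrays of Lemma 5, multiply their entries by the denominator of $\lambda$, and apply Theorem 2, using Lemma 4 for the probes. If a negative cycle is found, keep its tour and the lower half of the interval. Otherwise keep the upper half.

A simple cycle visits each residue at most once. Thus every tour we keep has at most $n$ blocks, all short, and length at most $L=2(p+1)n^2$. Its rate is a fraction with denominator at most $L$, and by Lemma 1 so is $\lambda^*$. After $O(\lg(NU))$ steps, the interval is shorter than $1/L^2$, and the two fractions are equal. This gives our main theorem.

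**Theorem 3.** *Given an instance of Graves and Orlin's problem such that*

- *every production, inventory and backlogging cost vanishes at $0$ and, for positive arguments, is the minimum of a list of affine functions, with $N$ functions in all,*
- *the demands and coefficients are integers between $0$ and $U$, and*
- *$D>0$ and $\hat h$ and $\hat g$ are unbounded,*

*we can find an optimal schedule, described by a tour of at most $n$ blocks, in $N\lg^{O(1)}(NU)$ expected time.*

Randomness enters only through Theorem 1. Using the Bellman-Ford algorithm in its place gives a deterministic polynomial algorithm.

### 3.2. Arbitrary Concave Costs

Suppose now that the costs can only be evaluated. Assume that demands are integers and that each cost function takes integer values at integers. We can find $p$ with $O(n\lg(2p))$ evaluations. Short blocks use only integer arguments up to $X=2(p+1)D$.

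Given $0<\varepsilon\le1$, let $a_1=1$ and $a_{r+1}=\lfloor(1+\varepsilon)a_r\rfloor+1$. For each cost function $f$ and each $a_r\le X$, take the line through $(a_r,f(a_r))$ and $(a_r+1,f(a_r+1))$. By concavity, this line has nonnegative integer coefficients and is at least $f$ at every nonnegative integer. For $a_r\le x\le(1+\varepsilon)a_r$, its value is at most $(x/a_r)f(a_r)\le(1+\varepsilon)f(x)$. If $f$ is unbounded, then every such line has positive slope.

These lines define an explicit instance with $O(n\varepsilon^{-1}\lg X)$ pieces. In it, no tour has become cheaper, and the tour of Lemma 1 has rate at most $(1+\varepsilon)\lambda^*$. Theorem 3 now gives the following.

**Theorem 4.** *Consider Graves and Orlin's problem in the evaluation model, with integer demands and costs that are integers at integers. Let $U$ bound $p$, $D$ and the value of each cost function at $1$. For $0<\varepsilon\le1$, we can find a schedule of average cost at most $(1+\varepsilon)\lambda^*$ in $(n/\varepsilon)\lg^{O(1)}(2nU/\varepsilon)$ expected time.*

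An exact solution is much more expensive. For an integer $q\ge2$, let $f_q(x)=2qx-x^2$ at the integers $0,\dots,q$. Interpolate linearly between them, and let $f_q(x)=q^2$ for $x\ge q$. Let $\tau_z(x)=(1-|x-z|)^+$. For an integer $1\le z<q$, the second difference of $f_q$ at $z$ is $-2$. Hence $f_q-\tau_z$ is again an admissible concave cost. A *variant* of an instance replaces one production cost $f_q$ by some $f_q-\tau_z$.

**Lemma 6.** *Suppose that an instance has $M$ variants and that no schedule is optimal for more than $a$ of them. If a randomized algorithm makes at most $Q$ evaluations and solves each variant with probability at least $1/2$, then $2Q+a\ge M/2$.*

**Proof.** Some choice of the random bits solves at least $M/2$ variants. Run the algorithm with these bits on the original instance. Each evaluation would get a different answer in at most two variants. So on all but $2Q$ variants, the algorithm returns the same schedule. ∎

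Take $n=1$, $d_1=1$, $c_1=f_q$, $h_1(y)=2y$ and $g_1(y)=2qy$. This instance and its $q-1$ variants all have $p=q$. A block with $k-i=b$ and $j-k=r$ costs at least

$$2qb+f_q(r)+r(r-1)\ge(2q-1)(b+r),$$

with equality throughout if $b=0$ and $r\le q$. Hence $\lambda^*=2q-1$.

In variant $z$, lots of size $z$ have rate $2q-1-1/z$. By the proof of Lemma 1, the first $T$ periods of any schedule cost at least $(2q-1)T-O(1)$ in the original instance. So under a schedule that is optimal for variant $z$, the average of $\tau_z(x_t)$ has lower limit at least $1/z$.

Since $\sum_z z\tau_z(x)\le x$, a schedule optimal for two variants would produce at least two units per period in the long run. Its inventory, and with it its average cost, would be unbounded. Thus Lemma 6 applies with $a=1$.

**Theorem 5.** *In the evaluation model, any algorithm that solves Graves and Orlin's problem exactly with probability at least $1/2$ needs $\Omega(p)$ evaluations in the worst case, even if $n=1$ and the inventory and backlogging costs are linear.*

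## 4. ERICKSON, MONMA AND VEINOTT'S PROBLEM

We construct an instance with $\Theta(n^3)$ optimal schedules, each of which uses a different pair of a period and a lot size. Let $n\ge6$, and set

$$s=\lfloor n/3\rfloor,\qquad D=10s^2,\qquad \eta=2D+1-2s^2,\qquad Z=7Ds^2+\eta s.$$

Note that $Z\le9Ds^2<D^2$. To *forbid* an activity is to charge $Z+1$ per unit for it. The periods form three groups.

- The $s$ *early* periods have demand $1$ and $g_t(y)=2y$. Production is forbidden in them, and $h_1(y)=\eta y$.
- The $n-2s$ *middle* periods have demand $0$ and production cost $f_D$. Inventory may not enter the first of them, and backlog may not leave the last.
- The $s$ *late* periods have demand $s+1$, except that the demand of period $n$ brings the total to $D$. Backlogging is forbidden in them.

All other inventory and backlogging costs are zero. The *offset* $b$ of a late period is the total demand of the late periods before it, so $b\in\{0,s+1,\dots,(s-1)(s+1)\}$. The late period with offset $b$ has marginal production cost and setup cost

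$$r_b=2s^2-2b,\qquad K_b=7Ds^2-f_D(b)-r_b(D-b).$$

Here $0<r_b\le2s^2$ and $K_b\ge3Ds^2$.

**Lemma 7.** *The optimal cost per $n$ periods is $Z$. For every middle period $k$ and every integer $1\le z<s^2+s$, some optimal schedule has $x_k=z$.*

**Proof.** For an integer $0\le a\le s$ and an offset $b$, consider the following schedule. Period $k$ produces $a+b$ units, which cover the last $a$ early demands and the first $b$ units of late demand. The late period with offset $b$ produces the rest. The cost is

$$f_D(a+b)+a(a+1)+K_b+r_b(D-a-b)+\eta(s-a).\tag{5}$$

Since $f_D(a+b)=f_D(b)+2Da-a^2-2ab$, this equals

$$7Ds^2+\eta s+a(2D+1-2s^2-\eta)=Z.$$

Every $z$ in the stated range has the form $a+b$.

It remains to show that no tour of length $n$ costs less than $Z$. Such a tour has integer quantities, so it could do nothing forbidden. If it has no late production, then subadditivity of $f_D$ makes its cost at least $f_D(D)=D^2>Z$.

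Otherwise, let $b$ be the offset of its first late period with positive production. That period begins with zero inventory, since it is the production period of a block and receives no backlog. Let $a\ge0$ be the backlog leaving period $s$. Then $y_1=s-a\ge0$, and the early periods cost $a(a+1)+\eta(s-a)$. The middle periods produce $a+b$ units, at a cost of at least $f_D(a+b)$. The late periods produce $D-a-b$ units. They cost at least $K_b+r_b(D-a-b)$, because a second setup alone costs more than $r_bD$. The total is at least (5). ∎

Consider the $(n-2s)(s^2+s-1)$ variants indexed by the pairs $(k,z)$ of Lemma 7. Variant $(k,z)$ has optimal cost $Z-1$, and each of its optimal schedules has $x_k=z$. So one schedule is optimal for at most $n-2s$ variants, and Lemma 6 gives the following theorem.

**Theorem 6.** *In the evaluation model, any algorithm that solves Erickson, Monma and Veinott's problem exactly with probability at least $1/2$ needs $\Omega(n^3)$ evaluations in the worst case, even if the inventory and backlogging costs are linear.*

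## 5. CYCLES IN ARBITRARY GRAPHS

Our algorithm uses a shortest path method for general graphs. This section explains why: periodic lot sizing can encode any graph, with one period per arc.

Take a directed graph that contains a cycle and has no isolated vertex. Let its vertices be $0,\dots,\nu-1$, and let its arcs be $e=1,\dots,n$, with tails $u_e$, heads $v_e$ and integer weights $0\le w_e\le W$. Number them so that $0=u_1\le\dots\le u_n$. Set

$$D=\nu+2,\qquad B=(n+3)(W+1),\qquad \eta=4B\nu D,\qquad K=\eta(\nu+1).$$

Period $e$ has demand $u_{e+1}-u_e$, where $u_{n+1}=D$. Let $h_1(y)=\eta y$, let the other inventory costs be zero, and exclude backlogging as in subsection 2.1. Define $\psi_e=Bu_e^2-(2B\nu+\eta)u_e$. Period $e$ has marginal cost and setup cost

$$r_e=2B(\nu-v_e),\qquad K_e=K+w_e+Bv_e^2+\psi_e-r_e(D-u_e).$$

Both are nonnegative, since $K_e\ge\eta-2B\nu^2-2B\nu D$.

Call $n$ periods a *year*. A tour without backlog splits into *lots*, each running from one period of positive production, $e$, to the next, $f+qn$, where $1\le e,f\le n$. Define the *surplus* of such a lot as its cost minus $qK+\psi_e-\psi_f$. A tour of $Q$ years then costs $QK$ plus the sum of its surpluses. There are three cases.

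- If $q=1$, the lot costs $K_e+r_e(D+u_f-u_e)+\eta u_f$. Its surplus is $w_e+B(v_e-u_f)^2$.
- If $q=0$, the cost is lower than this by $r_eD+\eta u_f$. The surplus is at least $K-2B\nu D-\eta\nu\ge B$.
- If $q\ge2$, the cost is higher than for $q=1$ by at least $(q-1)\eta D=(q-1)(K+\eta)$. The surplus is at least $(q-1)\eta\ge qB$.

Call a lot *regular* if $q=1$ and $v_e=u_f$. Tours of regular lots correspond exactly to closed walks in the graph, with one year per arc and total surplus equal to the weight of the walk. Every other lot has surplus at least $B\max\{q,1\}$.

Suppose that a tour has at most $n$ lots and that $\max\{q,1\}$ sums to $R\ge1$ over its irregular lots. It spans at most $n+R\le(n+1)R$ years, so its surplus per year is at least $B/(n+1)>W$. By Lemma 1, $n\lambda^*-K$ is therefore the minimum mean weight of a cycle.

Now view the same data as repeating every $3n$ periods. An optimal tour of length $3n$ has surplus equal to the least weight of a closed walk with three arcs, or at least $B>3W$ if there is none. In a graph without loops, such walks are the directed triangles. We have proved the following.

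**Theorem 7.** *For directed graphs with $n$ arcs and integer weights in $[0,W]$, there are linear-time reductions*

a. *from the minimum mean cycle problem to Graves and Orlin's problem with $n$ periods, and*

b. *from the minimum-weight triangle problem to Erickson, Monma and Veinott's problem with $3n$ periods.*

*Both produce nearly linear costs and integers bounded by a polynomial in $n$ and $W$.*

## 6. SOME FINAL REMARKS

Theorem 3 and Theorem 7a together recover a near-linear algorithm for minimum mean cycles with integer weights, a recent result in its own right (see Bringmann, Cassis and Fischer 2023). By Theorem 7b, an analog of Theorem 3 for Erickson, Monma and Veinott's problem would find minimum-weight triangles in time near-linear in the number of arcs, and we know of no such algorithm. For explicit costs, then, requiring the schedule to repeat with the data appears to make the problem harder.

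Several of our ingredients come from earlier work. Fakcharoenphol and Rao (2006) computed shortest paths in graphs assembled from Monge arrays, accelerating Dijkstra's algorithm and the individual rounds of the Bellman-Ford algorithm. Klein and Subramanian (1993) combined sparse approximations of planar distances with scaling to obtain exact shortest paths. Lemma 3 follows the scaling framework of Goldberg (1995), and its damped update resembles the boosting of approximate dual solutions by Zuzic (2023). Maintaining an envelope of rows by binary search, as in Lemma 2, goes back at least to Galil and Giancarlo (1989). Searching for an optimal cycle ratio by negative cycle tests is due to Lawler (1976). Recent work on Monge searching in lot sizing (Papadopoulos 2026) concerns finite horizons.

Three questions remain open.

1. Graves and Orlin also considered discounted costs. Is there a near-linear algorithm for that objective?

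2. Can the dependence on $U$ in Theorem 3 be removed, given unit-cost arithmetic and rounding? By Theorem 7a, any such bound would carry over to minimum mean cycles. We have also made no attempt to minimize the number of logarithmic factors.

3. With nearly linear costs, Erickson, Monma and Veinott's problem can be solved in $O(n^2\lg n)$ time by $n$ calls to the finite-horizon algorithm of Aggarwal and Park. Can the exponent be reduced?
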